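\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{Log-linear expected time for the entire exact path of optimal changepoint models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Changepoints are commonly estimated by minimizing the squared error plus a penalty for each segment. On $n$ noisy data the resulting regularization path contains order $n$ models, and existing exact methods need at least quadratic time to compute it. We give a deterministic algorithm that returns the exact path, for all penalties, on every input. If the data are any signal with $K$ segments plus Gaussian noise of unknown variance, its expected time is $O(n\log n+K^3\log^{O(1)}n)$. We prove that the $n\log n$ term is optimal. The time is also near-linear for signals of bounded variation, and the analysis extends to every continuous sub-Gaussian noise distribution. Finally, removing the dependence on $K$ would yield a near-linear algorithm for $(\min,+)$-convolution.
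\end{abstract}

\section{Introduction}

This paper is about computing the regularization path of the optimal segmentation problem
\begin{equation}\label{eq:F}
F(\lambda)=\min_{\theta\in\RR^n}\ \sum_{t=1}^n(y_t-\theta_t)^2+\lambda k(\theta)=\min_{1\le k\le n}L_k+\lambda k .
\end{equation}
Here $y\in\RR^n$ is a data sequence, $\lambda>0$ is a penalty, $k(\theta)$ is the number of constant segments of $\theta$, and $L_k$ is the least loss attainable with at most $k$ segments. The function $F$ is concave and piecewise linear, and each piece corresponds to one model. A good penalty is rarely known in advance, so methods that choose or learn it work with the whole path.

\citet{HV} proved that the path can be recovered from the losses $L_k$ in linear time. They also noted that this speeds up the full computation only if the losses are found in sub-quadratic time. For that step they used binary segmentation, a heuristic whose models need not be optimal. We show that under the standard statistical model, with up to nearly $n^{1/3}$ true changes, the \emph{exact} path can be computed from the raw data in $O(n\log n)$ expected time.

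\subsection{Existing algorithms and related work}

The Segment Neighborhood algorithm \citep{AL} computes all the $L_k$, and hence the path, in $O(n^3)$ time \citep{FKLW}. \citet{VSW} extend this approach to richer models. The pruned version of \citet{Rigaill} is faster in practice, but still fills a table of order $n^2$ entries.

For one penalty, Optimal Partitioning takes $O(n^2)$ time \citep{OP}. It is accelerated by the pruning rules PELT \citep{PELT}, FPOP \citep{FPOP} and, most recently, papillon \citep{Papillon}. CROPS \citep{CROPS} builds the path by calling such a solver at least once per model. Noisy data have $\Omega(n)$ models (Theorem~\ref{thm:lower}), so no improvement of the single-penalty solver can make CROPS sub-quadratic. To our knowledge no sub-quadratic bound for the exact path was known, even for pure noise.

We borrow several ideas. Discarding changepoints that are suboptimal for every value of a free segment mean is the principle of functional pruning \citep{Rigaill,FPOP}. We apply it at both ends of an interval and to many penalties at once. \citet{Focus} bounded the number of candidates for a \emph{single} changepoint using convex hulls of random walks, and papillon also prunes with these hulls. Approximating all intervals by a small family is standard for scan statistics \citep{ADH}.

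\subsection{Important definitions}

Intervals of indices, such as $[a,b]$ and $(a,b]$, are sets of integers. A \emph{changepoint} of $\theta$ is an index $t$ with $\theta_t\ne\theta_{t+1}$. A \emph{segment} is a maximal interval on which $\theta$ is constant, and its value there is the \emph{level}. The \emph{cost} of a partition into intervals is its residual sum of squares plus $\lambda$ per part, so $F(\lambda)$ is the least cost of a partition.

To \emph{compute the path} is to output the linear pieces and breakpoints of $F$ in order. Each piece also carries a pointer from which an optimal partition with $k$ parts can be read in $O(k)$ time. Arithmetic operations and comparisons on real numbers take unit time.

A \emph{base solver} computes the path for any $m$ positively weighted data in $O(m^\gamma)$ time, for a fixed $\gamma\in[1,3]$. Segment Neighborhood followed by the algorithm of \citet{HV} is a base solver with $\gamma=3$.

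The statistical model is $y_t=f_t+\sigma\xi_t$, with a deterministic signal $f$, a scale $\sigma>0$ and independent, identically distributed noise $\xi_t$. Let $K$ be the least number of intervals partitioning $[1,n]$ such that each interval $P$ satisfies
\begin{equation}\label{eq:K}
\sum_{t\in P}(f_t-\bar f_P)^2\le\sigma^2 ,
\end{equation}
where $\bar f_P$ is the mean on $P$. We fix such a partition and call its intervals \emph{flat pieces}. Clearly $K\le k(f)$. If $f$ has total variation $V>0$, then $K\le2A$ with $A=\lceil(nV^2/\sigma^2)^{1/3}\rceil$. This is trivial for $A>n$. Otherwise fewer than $2A$ cuts give intervals of length at most $2n/A$ on which $f$ varies by at most $V/A$, and these satisfy (\ref{eq:K}).

\subsection{Contributions and organization}

Section~\ref{sec:algo} presents the algorithm and proves that it is exact. Section~\ref{sec:time} proves our main result, the expected time bound $O(n\log n+K^\gamma\log^{O(1)}n)$ under Gaussian noise (Theorem~\ref{thm:main}). The algorithm knows neither $K$ nor $\sigma$, and nothing is assumed about the sizes or spacing of the changes. That section also treats sub-Gaussian noise, and bounds the number of candidates kept by FPOP for all penalties at once. Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:discussion} discusses limitations.

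\section{Dynamic programming algorithm}\label{sec:algo}

The algorithm sweeps through ranges of increasing penalties. In each range it discards positions that cannot be changepoints, and finds intervals that must contain one. These intervals divide the problem into small subproblems.

\subsection{Exact representation of an interval using candidate changepoints}

Let $B=[l,r]$. A vector $\theta\in\RR^B$ is \emph{$\lambda$-stable} if it minimizes
\[
\sum_{t\in B}(y_t-\theta_t)^2+\lambda\,\#\{t\in[l,r-1]:\theta_t\ne\theta_{t+1}\}
\]
among the vectors with the same end values $\theta_l,\theta_r$. The restriction of a stable vector to a subinterval is stable, because any improvement there could be pasted back. In particular a minimizer of (\ref{eq:F}) is stable on every interval.

For $\alpha\ge0$ define the \emph{candidates}
\[
X_\alpha(B)=\{t:\ t\text{ is a changepoint of a $\lambda$-stable vector on $B$ for some }\lambda>\alpha\}.
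\]
For $\alpha\le\alpha'$ and $l<m<r$ we have
\begin{equation}\label{eq:nest}
X_{\alpha'}(B)\subseteq X_\alpha(B),\qquad X_\alpha([l,r])\subseteq X_\alpha([l,m])\cup X_\alpha([m,r]).
\end{equation}
We call $B$ a \emph{gate} for the penalty range $(\alpha,\beta]$ if no constant vector on $B$ is $\lambda$-stable for any $\lambda$ in that range. For example, $(0,3,-3,0)$ is a gate when $\beta<6$. A constant has loss at least 18 on the two middle points, whereas fitting them exactly costs at most $3\lambda$.

\begin{lemma}[Exact pruning]\label{lem:prune}
Suppose the cumulative sums of $y_t$ and $y_t^2$ are stored, and we are given $Y$ with $X_\alpha(B)\subseteq Y\subseteq[l,r-1]$ and $|Y|\le w$, where $w\ge2$. In $w^{O(1)}$ time we can compute $X_\alpha(B)$ and decide whether $B$ is a gate for $(\alpha,\beta]$.
\end{lemma}
\begin{proof}
For nonempty $\tau\subseteq Y$, cut $B$ at $\tau$. Fit $\mu$ on the first part, $\nu$ on the last, and the mean on every other part. Let $q_\tau(\lambda,\mu,\nu)$ be the loss plus $\lambda|\tau|$. Let $q_\emptyset=\sum_B(y_t-\mu)^2$, which is available only if $\mu=\nu$. For $\lambda>\alpha$, the sets minimizing $q_\tau$ are exactly the changepoint sets of the $\lambda$-stable vectors with end values $\mu,\nu$.

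Group the sets by their first element, last element and size. There are $O(w^3)$ groups, and within a group the $q_\tau$ differ by constants. Run Segment Neighborhood on $Y$ from each starting point. In $w^{O(1)}$ time this gives the best polynomial in each group. By splitting at $t$, it also tells us whether $t\in Y$ belongs to some best member of the group.

It remains to decide whether a given group attains the minimum for some $(\lambda,\mu,\nu)$ with $\lambda>\alpha$, and whether $\emptyset$ attains it for some $\lambda\in(\alpha,\beta]$. Each question is an existential formula in three real variables, with $O(w^3)$ polynomials of degree at most two. An existential formula with $v$ variables and $s$ polynomials of degree $d$ can be decided with $(sd)^{O(v)}$ arithmetic operations and evaluations of its Boolean part \citep{Renegar}.
\end{proof}

\subsection{Dynamic programming update rules}

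Fix a grid $0=\lambda_0<\dots<\lambda_J<\lambda_{J+1}=\infty$ and \emph{caps} $2\le w_0\le w_1\le\cdots$. The algorithm maintains a list of \emph{blocks}. These are intervals covering $[1,n]$, with consecutive blocks sharing exactly one endpoint. Each block $B$ stores a set $Y(B)$. Initially the blocks are $[t,t+1]$, with $Y=\{t\}$. Round $j=0,\dots,J$ applies four rules.

\begin{enumerate}
\item \textbf{Prune and merge.} Scan the blocks from left to right. Replace $Y(B)$ by $X_{\lambda_j}(B)$ and push $B$ on a stack. While the top two blocks satisfy $|Y(B)|+|Y(B')|\le w_j$, replace them by $B\cup B'$, with $Y=X_{\lambda_j}(B\cup B')$.
\item \textbf{Find gates.} Let $G_1,\dots,G_p$ be, in order, the sets $Y(B)$ of the blocks that are gates for $(\lambda_j,\lambda_{j+1}]$. Put $G_0=\{0\}$, $G_{p+1}=\{n\}$ and $X=\bigcup_BY(B)$.
\item \textbf{Solve between gates.} For $a\in G_h$ and $b\in G_{h+1}$, let $A_h(a,b)$ be the least cost, as a function of $\lambda$, of a partition of $(a,b]$ with all cuts in $X$. Compute it with the base solver. To do so, replace each cell between successive allowed cuts by its mean, weighted by its length, and add back the loss within cells.
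\item \textbf{Combine.} Compute $A_0\otimes\dots\otimes A_p$ along a balanced binary tree, where
\[
(A\otimes A')(a,c)=\min_b\,[A(a,b)+A'(b,c)]
\]
pointwise in $\lambda$. Output the single entry of the product on $(\lambda_j,\lambda_{j+1}]$.
\end{enumerate}

Each line created in rule 4 keeps pointers to the two lines whose sum it is. At the end we concatenate the outputs of all rounds and join equal adjacent pieces.

\subsection{The update rules are exact}

\begin{theorem}[Update rules yield the entire path]\label{thm:exact}
For every $y\in\RR^n$, every grid and all caps, the algorithm computes the path.
\end{theorem}
\begin{proof}
By (\ref{eq:nest}) and induction, every stored set has at most $w_j$ elements, and Lemma~\ref{lem:prune} applies to each computation in rules 1 and 2.

The product in rule 4 is the least cost of a partition that has all cuts in $X$ and at least one cut in each of $G_1,\dots,G_p$. It is therefore at least $F$. Let $\theta$ minimize (\ref{eq:F}) for some $\lambda\in(\lambda_j,\lambda_{j+1}]$. It is stable on each block, so its changepoints lie in $X$ and it has one in every gate. Hence the product equals $F(\lambda)$.

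The pointers below an output line of slope $k$ form a binary tree with $p+1\le k$ leaves. The partition can thus be read in $O(k)$ time.
\end{proof}

\section{Theoretical complexity analysis}\label{sec:time}

\subsection{Proposed parameters and cost of one round}\label{sec:param}

Let $\hat\sigma$ be one tenth of a median of the values $|y_{2h}-y_{2h-1}|$, or 1 if that median is zero. Let $Q_i$ be the least power of two that is at least $C_1(i+1)$, where $C_1$ is a large absolute constant. With $\rho=10^{-4}$, we take
\begin{equation}\label{eq:param}
J=\lceil\rho^{-1}\log n\rceil,\qquad \lambda_j=j\hat\sigma^2\quad(j\le J),\qquad w_j=Q_j^{50}.
\end{equation}

\begin{lemma}[Cost of one round]\label{lem:round}
Suppose round $j$ starts with $b'$ blocks and ends with $b$ blocks. Let $g_h$ be the number of non-gate blocks between $G_h$ and $G_{h+1}$. The round takes time
\[
w_j^{O(1)}\Big(b'+b\log n+\sum_hg_h^\gamma\Big).
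\]
\end{lemma}
\begin{proof}
Rules 1 and 2 use Lemma~\ref{lem:prune} $O(b')$ times. For each $h$, rule 3 makes at most $w_j^2$ calls on at most $m_h=(g_h+2)w_j+1$ cells.

In rule 4, the entries of $A_h\otimes\dots\otimes A_{h'}$ are concave, with positive integer slopes at most $m=m_h+\dots+m_{h'}$. Two entries are added in $O(m)$ time by merging their breakpoints. To take a minimum of $w_j$ sums, bucket their lines by slope and discard those dominated in both slope and intercept. Then apply the linear time envelope algorithm of \citet{HV}. One product thus costs $O(w_j^3m)$, and each of the $O(\log n)$ levels of the tree costs $O(w_j^4b)$.
\end{proof}

In particular the total time is $O(n^\gamma\log^{O(1)}n)$ on every input. We now show that on noisy data the number of blocks decays exponentially with $j$, and that gates are frequent.

\subsection{Regular data have many gates and few candidates}

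From here to the end of Section~\ref{sec:time} we rescale so that $\sigma=1$. For an interval $I$ put $z(I)=|I|^{-1/2}\sum_{t\in I}y_t$, with $z(\emptyset)=0$. Put $S_t=\sum_{s\le t}y_s$. We call $t$ \emph{exposed} in an interval $A$ if, for some real $c$, it maximizes or minimizes $S_s-cs$ over $s\in A$.

The \emph{score} of a nonempty interval is the maximum of $z(I_1)^2+z(I_2)^2+z(I_3)^2$ over its splittings into three consecutive, possibly empty, intervals with
\begin{equation}\label{eq:middle}
|I_2|\le\max(|I_1|,|I_3|).
\end{equation}
Splittings into one or two intervals are included, by taking $I_2=\emptyset$.

Let $Q\ge2^{10}$ be a power of two. We say that $y$ is \emph{$Q$-regular} on $B$ if $|B|\le2^Q$ and, after subtracting a suitable constant from $y$, every interval $W\subseteq B$ satisfies the following.
\begin{itemize}
\item[(a)] $z(W)^2\le Q$.
\item[(b)] At most $Q$ points are exposed in $W$.
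\item[(c)] If $|W|\ge Q^3$, some interval $I\subseteq W$ has $|I|\le Q$ and $z(I)^2\ge2\log(|W|/Q^3)$.
\item[(d)] For each $u\ge0$, some set of at most $Q^{12}(1+|W|e^{-u/2})$ points meets every subinterval of $W$ with score at least $u$.
\end{itemize}
Regularity passes to subintervals. The next theorem is the core of the analysis. Its two parts have the \emph{same} exponential rate, so an interval that is just long enough to force a changepoint has only $Q^{O(1)}$ places to put it.

\begin{theorem}[Gates and candidates have matching densities]\label{thm:structure}
Let $y$ be $Q$-regular on $B$.
\begin{itemize}
\item[(i)] If $|B|\ge Q^4e^\lambda$, then no constant vector on $B$ is $\lambda$-stable.
\item[(ii)] For all $\alpha\ge0$, we have $|X_\alpha(B)|\le Q^{44}(1+|B|e^{-\alpha})$.
\end{itemize}
\end{theorem}
\begin{proof}
Stability is invariant under shifting $y$ and $\theta$ together, so assume that the subtracted constant is zero. We use three facts about a $\lambda$-stable vector on $B=[l,r]$.

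First, call a segment \emph{inner} if it contains neither $l$ nor $r$. The level of an inner segment is its mean.

Second, suppose $I\subseteq[l+1,r-1]$ lies in a segment of level $\mu$. Fitting the mean on $I$ adds at most two changepoints, so
\begin{equation}\label{eq:insert}
\big(z(I)-\mu\sqrt{|I|}\big)^2\le2\lambda .
\end{equation}

Third, let $(a,t]$ and $(t,b]$ be segments with levels $\mu\ne\nu$. Move their boundary to $s\in[a,b]\cap[l,r-1]$, keeping the levels. This preserves the end values and adds no changepoint. The loss is a constant plus $2(\nu-\mu)(S_s-s(\mu+\nu)/2)$. Therefore
\begin{equation}\label{eq:exposed}
t\text{ is exposed in every subinterval of }[a,b]\cap[l,r-1]\text{ that contains it.}
\end{equation}

\emph{Part (i).} Suppose the constant $\mu$ is stable, and let $W=[l+1,r-1]$. By (c), some $I\subseteq W$ has $|I|\le Q$ and $z(I)^2\ge2\lambda+1$. Then $2\lambda\le Q$ by (a). Applying (\ref{eq:insert}) to $W$ gives $|\mu|\sqrt{|W|}\le2\sqrt Q$. Since $|W|\ge Q^4/2$, we get $|\mu|\sqrt{|I|}\le3/Q$. The left side of (\ref{eq:insert}) for $I$ is then at least $z(I)^2-6/\sqrt Q>2\lambda$, a contradiction.

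\emph{Part (ii).} The bound is trivial for $\alpha<1$, so let $\alpha\ge1$. Call an interval \emph{calm} if all its subintervals have score below $2\alpha-1$. We claim that
\begin{equation}\label{eq:calm}
|X_\alpha(B)|\le Q^{31}\quad\text{if $B$ is calm.}
\end{equation}
This suffices. By (d), deleting a set $Z$ of at most $2Q^{12}(1+|B|e^{-\alpha})$ points from a general $B$ leaves at most $|Z|+1$ calm intervals. A candidate $t$ either has $t\in Z$ or $t+1\in Z$, or is a candidate of one of these intervals. So $|X_\alpha(B)|\le2|Z|+(|Z|+1)Q^{31}$, which gives (ii).

To prove (\ref{eq:calm}), let $B$ be calm, and let $t$ be a changepoint of a $\lambda$-stable vector with $\lambda>\alpha$.

\emph{Step 1: there are at most five segments.} Suppose there are four consecutive inner segments. The shorter of the middle two and its neighbors form a triple satisfying (\ref{eq:middle}). Set all three levels to zero. This removes at least two changepoints and increases the loss by $\sum z(I_i)^2<2\lambda$, contradicting stability.

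\emph{Step 2: a gap in the segment lengths.} Let $d=\min(t-l+1,r-t)$. At most $16Q^{16}$ positions have $d<8Q^{16}$, and we count these separately. Otherwise let $D\ge Q^{16}$ be the power of two with $4D\le d<8D$. Each side of $t$ has at most four segments, so it has one of length at least $D$. Thus at most three segments are shorter than $D$. We can therefore choose
\[
s\in\{D,\ D/Q^3,\ D/Q^6,\ D/Q^9\},\qquad q=s/Q^3\ge Q^4,
\]
so that no segment has length in $[q,s)$. Call a segment \emph{long} if its length is at least $s$, and \emph{short} otherwise. Let $R_-$ and $R_+$ be the nearest long segments to the left and right of $t$, with levels $\mu_-$ and $\mu_+$. The segments between them are short and inner.

\emph{Step 3: long levels are nearly zero.} Suppose there is a segment between $R_-$ and $R_+$, and let $I$ be the last one. Apply (\ref{eq:insert}) and (a) to a subinterval of $R_\pm$ of length $s/2$ that avoids $l$ and $r$. For every interval $A\subseteq B$ with $|A|\le2q$ this gives
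\[
|\mu_\pm|\sqrt{|A|}\le2Q^{-3/2}\big(\sqrt{2\lambda}+\sqrt Q\big).
\]
Extending $\mu_+$ over $I$ removes a changepoint, so $\sqrt\lambda\le|z(I)-\mu_+\sqrt{|I|}|$. With (a) and the last display this forces $\lambda\le2Q$. Hence $|\mu_\pm|\sqrt{|A|}\le6/Q$, and
\begin{equation}\label{eq:small}
\Big|\sum_{i\in A}\big[(y_i-\mu_\pm)^2-y_i^2\big]\Big|\le\frac{36}{Q^2}+\frac{12}{\sqrt Q}\le1\qquad(|A|\le2q).
\end{equation}

\emph{Step 4: at most one segment lies between $R_-$ and $R_+$.} Otherwise extend $\mu_+$ over the last two, $I'$ and $I$. This removes at least two changepoints. By (\ref{eq:small}) and calmness, the loss grows by at most $1+z(I')^2+z(I)^2<2\lambda$, a contradiction.

\emph{Step 5: a single short segment has a high score.} Suppose $I=(a,b]$ is the only segment between $R_-$ and $R_+$. By (c), some $I^*=(a^*,b^*]\subseteq(b,b+q]$ has $z(I^*)^2\ge2\log(q/Q^3)$. Move the short segment there, by fitting $\mu_-$ on $(a,a^*]$ and the mean on $I^*$. The end values are unchanged and the number of changepoints does not grow. Apply (\ref{eq:small}) to $(a,a^*]$ and to $(b,b^*]$. The loss grows by at most $2+z(I)^2-z(I^*)^2$, so stability gives
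\begin{equation}\label{eq:high}
z(I)^2\ge z(I^*)^2-2\ge2\log(q/Q^4).
\end{equation}

\emph{Step 6: counting.} Fix $D$, $s$ and the end of $B$ nearest to $t$. There are at most $8Q$ such choices. Let $W$ consist of the $\min(9D,|B|)$ points of $B$ nearest to that end. By (d), there is a set $Z'$ that meets every interval in $W$ satisfying (\ref{eq:high}), with
\[
|Z'|\le Q^{12}(1+9DQ^4/q)\le10Q^{28}.
\]
Add to $Z'$ the multiples of $q$ within distance $q$ of $W$. Now $|Z'|\le20Q^{28}$, and $Z'$ depends neither on $\lambda$ nor on the stable vector.

If $R_-$ and $R_+$ are adjacent, let $p$ be the largest multiple of $q$ with $p\le t$. By (\ref{eq:exposed}), $t$ is exposed in $[p,p+q]$. Otherwise $t\in\{a,b\}$, and $I\subseteq W$ contains some $p\in Z'$. Since $|I|<q$ and $R_\pm$ are long, (\ref{eq:exposed}) shows that $a$ is exposed in $[p-q,p]$ and $b$ is exposed in $[p,p+q]$.

By (b), each $p\in Z'$ accounts for at most $2Q$ positions. Altogether
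\[
|X_\alpha(B)|\le16Q^{16}+8Q\cdot20Q^{28}\cdot2Q\le Q^{31}.\qedhere
\]
\end{proof}

\subsection{Noise is regular with high probability}

\begin{lemma}[Regularity of noise]\label{lem:noise}
There is an absolute constant $C_0$ with the following property. Let $N\ge2$ and $|B|\le N$, and let $Q\ge C_0\log N$ be a power of two. Then $y$ is $Q$-regular on $B$ with probability at least $1-N^{-3}$ in each of two cases.
\begin{enumerate}
\item $y=\xi$, where the noise has a continuous distribution, $\EE e^{s\xi_1}\le e^{s^2/2}$ for all real $s$, and
\begin{equation}\label{eq:tail}
\max_{1\le h\le Q}\PP\big((\xi_1+\dots+\xi_h)^2\ge2uh\big)\ge e^{-u}/Q\qquad(0\le u\le\log N).
\end{equation}
\item $y=g+\xi$, where the noise is standard Gaussian and $\sum_Bg_t^2\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider case 1. The Chernoff bound shows that (a) fails with probability at most $2N^2e^{-Q/2}$.

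For (b), almost surely no three points $(t,S_t)$ are collinear. The exposed points are then the vertices of the convex minorant and of the concave majorant. For a walk with $h$ independent, identically distributed continuous steps, the number $H$ of faces of either one is distributed as a sum of independent Bernoulli$(1/i)$ variables, $1\le i\le h$ \citep{SA}. Thus $\EE2^H=h+1$, and (b) fails with probability at most $2N^32^{-Q/2}$.

For (c), apply (\ref{eq:tail}) with $u=\log(|W|/Q^3)$. There are at least $|W|/(2Q)$ disjoint intervals of the maximizing length in $W$, and each succeeds with probability at least $Q^2/|W|$. So (c) fails with probability at most $N^2e^{-Q/2}$.

For (d), put $\eta=Q^{-2}$. Let $\Gamma$ consist of zero and the integers $\lceil(1+\eta)^k\rceil\le N$, $k\ge0$. Then $|\Gamma|\le Q^3$. A \emph{template} is a triple of consecutive intervals, not all empty, with lengths in $\Gamma$. Its \emph{value} is the sum of its three $z^2$. An interval $W$ contains at most $|W|Q^9$ templates.

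Take a triple satisfying (\ref{eq:middle}), say with $|I_2|\le|I_3|$. Keep the boundary between $I_1$ and $I_2$ fixed, and round the three lengths down to $\Gamma$. Each endpoint of $I_i$ moves by at most $2\eta|I_i|$. If (a) holds, the sum over $I_i$ changes by at most $3\sqrt{|I_i|/Q}$. So $|z(I_i)|$ falls by at most $3/\sqrt Q$, and $z(I_i)^2$ falls by at most 6. Hence under (a), an interval of score at least $u$ contains a template of value at least $u-18$.

Each $z=z(I)$ satisfies $\EE e^{sz}\le e^{s^2/2}$. Averaging over a centered Gaussian $s$ of variance $\kappa<1$ gives $\EE e^{\kappa z^2/2}\le(1-\kappa)^{-1/2}$. Take $\kappa=1-1/Q$. By Markov's inequality, a template has value at least $2\log|W|-18$ with probability at most $e^{10}Q^{3/2}/|W|$. Disjoint templates are independent. So $W$ contains $m=Q^{11}$ disjoint such templates with probability at most
\[
(e^{10}Q^{21/2})^m/m!\le(e^{11}Q^{-1/2})^m\le e^{-Q}.
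\]
Thus, outside the failure of (a) and an event of probability $N^2e^{-Q}$, no $W$ contains $Q^{11}$ disjoint intervals of score at least $2\log|W|$.

Given $W$ and $u$, cut $W$ into at most $1+2|W|e^{-u/2}$ pieces of length at most $e^{u/2}$. A disjoint family of intervals of score at least $u$ has fewer than $Q^{11}$ members inside each piece, and at most one across each cut. For intervals, the size of a largest disjoint subfamily equals the size of a smallest set meeting all members. This gives (d). For large $C_0$ the total failure probability is at most $e^{-Q/4}\le N^{-3}$.

In case 2, the bound $\PP(|\xi_1|\ge x)\ge e^{-x^2/2}/(2+2x)$ gives (\ref{eq:tail}) with $h=1$. The likelihood ratio of $g+\xi$ with respect to $\xi$ has second moment $e^{\|g\|^2}\le e$. By Cauchy--Schwarz, the failure probability is at most $e^{1/2-Q/8}\le N^{-3}$.
\end{proof}

\subsection{Proof of log-linear expected time}

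\begin{theorem}[Expected time under Gaussian noise]\label{thm:main}
Let $y=f+\sigma\xi$, where $f\in\RR^n$ and $\sigma>0$ are arbitrary and the noise is standard Gaussian. With the parameters (\ref{eq:param}), the algorithm computes the path in expected time
\[
O\big(n\log n+K^\gamma\log^cn\big),
\]
where $c$ is an absolute constant and the implied constant depends only on the base solver.
\end{theorem}
\begin{proof}
If $K>n/10$, the worst-case bound of Section~\ref{sec:param} suffices. So let $K\le n/10$, and recall that $\sigma=1$.

\emph{The grid.} The values $|y_{2h}-y_{2h-1}|$ are independent, and each is below $0.1$ with probability at most $0.06$. All but $K$ of the pairs lie in one flat piece. Such a difference has second moment at most 4, so it exceeds 10 with probability at most $0.04$. By Hoeffding's inequality,
\begin{equation}\label{eq:grid}
\rho\le\hat\sigma^2\le1
\end{equation}
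except with probability $O(e^{-\Omega(n)})$. The time is always polynomial, so the exceptional event contributes $O(1)$.

\emph{Tiles.} For each integer $i\ge0$ let $N_i=\lceil Q_i^5e^i\rceil$. For large $C_1$ we have $Q_i\ge C_0\log N_i$. Cut every flat piece into \emph{full tiles} of $N_i$ points and at most one shorter \emph{partial tile}. There are at most $n/N_i$ full tiles and $K$ partial tiles. Call a tile regular if $y$ is $Q_i$-regular on it. By Lemma~\ref{lem:noise}, tiles are irregular independently, each with probability at most $N_i^{-3}$.

Give a tile $T$ the weight $\omega(T)=2$ if it is regular, and $\omega(T)=N_i$ otherwise. A tile is \emph{good} if it is full and regular. A \emph{cluster} is a maximal sequence of consecutive tiles that are not good. Define
\[
U_i=\sum_T\omega(T),\qquad V_i=\sum_{\text{clusters }\mathcal C}\Big(\sum_{T\in\mathcal C}\omega(T)\Big)^\gamma .
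\]
These variables are defined without reference to $\hat\sigma$. We claim that
\begin{equation}\label{eq:moments}
\EE U_i=O(n/N_i+K),\qquad\EE V_i=O(n/N_i+K^\gamma).
\end{equation}
The first bound follows from $\EE\omega(T)\le3$. For the second, split the weight of each cluster into its partial and full tiles, losing a factor of at most 4. Since $\EE\omega(T)^3\le9$, Minkowski's inequality bounds the contribution of the partial tiles by $\EE(\sum_{T\text{ partial}}\omega(T))^\gamma\le9K^\gamma$. The full tiles of a cluster are irregular, and are consecutive in the list of all full tiles. Their contribution is therefore at most
\[
\frac n{N_i}\sum_{m\ge1}(mN_i)^3N_i^{-3m}=O(n/N_i).
\]

\emph{There are few blocks.} Assume (\ref{eq:grid}). Consider the blocks after rule 1 of round $j$, and the tiles for $i=\lfloor\lambda_j\rfloor$. Then $i\le j<(i+1)/\rho$. By Theorem~\ref{thm:structure}(ii), two adjacent blocks inside a regular tile would together have at most
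\[
2Q_i^{44}(1+N_ie^{-i})\le Q_i^{50}\le w_j
\]
candidates. Rule 1 leaves no such pair. Thus a regular tile contains at most two block endpoints. Every tile $T$ contains at most $\omega(T)$ of them, and so $b\le U_i$.

\emph{Gates are frequent.} If $j=J$, then $N_i>n$ and there are no good tiles. If $j<J$, then $\lambda_{j+1}\le i+2$. A good tile is covered by at most three blocks. It therefore shares with one of them an interval of length at least $N_i/3\ge Q_i^4e^{i+2}$. That block is a gate, by Theorem~\ref{thm:structure}(i).

Now take a maximal sequence of $g_h\ge1$ non-gate blocks. Its union shares at most one point with any gate, so it contains no good tile. Hence it meets at most two good tiles and at most one cluster. At least $g_h-3$ of its $g_h+1$ endpoints lie in that cluster. Different sequences have disjoint sets of endpoints, so $\sum_h\max(g_h-3,0)^\gamma\le V_i$. It follows that $\sum_hg_h^\gamma=O(U_i+V_i)$.

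\emph{Summing over rounds.} In Lemma~\ref{lem:round}, charge the term $b'$ to the preceding round. In round 0 it costs $O(n)$. Each $i$ serves $O(1)$ rounds, and these have $w_{j+1}=O((i+1)^{50})$. On the event (\ref{eq:grid}) the total time is therefore at most
\begin{equation}\label{eq:total}
O(n\log n)+\sum_{i=0}^JO\big((i+1)^{c'}\big)\,(U_i\log n+V_i)
\end{equation}
for an absolute constant $c'$. Take expectations using (\ref{eq:moments}). The terms containing $n/N_i$ sum to $O(n\log n)$, because $\sum_i(i+1)^{c'}e^{-i}$ converges. The others sum to $O(K^\gamma\log^{c'+2}n)$.
\end{proof}

With $\gamma=3$, the expected time is $O(n\log n)$ whenever $K\le n^{1/3}/\log^cn$. For a signal of total variation $V$ it is $O(n(1+V^2/\sigma^2)\log^cn)$.

\begin{theorem}[Expected time under sub-Gaussian noise]\label{thm:subg}
Fix $\varepsilon>0$ and a continuous noise distribution with $\EE e^{s\xi_1}\le e^{vs^2/2}$ for some $v<\infty$ and all real $s$. There are caps and a constant $\rho$, depending only on the distribution and $\varepsilon$, such that the following holds. For all $\sigma>0$ and all $f$ with at most $K$ segments, the expected time is $O(n\log n+K^\gamma n^\varepsilon)$.
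\end{theorem}
\begin{proof}
Rescale so that $\sigma=1$ and the least admissible $v$ is 1. Use the segments of $f$ as flat pieces. By continuity there is $\rho>0$ with $\sup_x\PP(|\xi_2-\xi_1-x|\le10\sqrt\rho)\le0.06$. Then (\ref{eq:grid}) holds as before.

Let $\psi(s)=\log\EE e^{s\xi_1}$, let $\psi^*$ be its convex conjugate, and fix $\delta\in(0,1]$. Some $x\ne0$ has $\psi^*(x)<(1+\delta/10)x^2/2$, since otherwise conjugation would give an admissible $v<1$. Cram\'er's theorem states that $h^{-1}\log\PP((\xi_1+\dots+\xi_h)/x\ge h)\to-\psi^*(x)$ \citep[Section 2.2]{DZ}. These probabilities are positive for every $h$, because $\psi^*(x)<\infty$. Taking $h=\lfloor2u/x^2\rfloor+1$ therefore gives
\[
\PP\big((\xi_1+\dots+\xi_h)^2\ge2uh\big)\ge c_\delta\,e^{-u}N^{-\delta/10}\qquad(0\le u\le\log N)
\]
for some $c_\delta>0$.

Now let $Q_i$ be the least power of two that is at least $C_1e^{\delta i}$, and define $N_i$ and $w_j$ as before. Since $N_i^{\delta/10}\le2Q_i^{1/2}e^{\delta i/10}$, case 1 of Lemma~\ref{lem:noise} applies once $C_1$ is large enough. The proof of Theorem~\ref{thm:main} then goes through with $e^{O(\delta i/\rho)}$ in place of $(i+1)^{c'}$ in (\ref{eq:total}). The worst-case time becomes $O(n^{\gamma+O(\delta/\rho)})$. As $\rho$ does not depend on $\delta$, a small enough $\delta$ gives the result.
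\end{proof}

\subsection{Previous algorithms}

Table~\ref{tab:time} compares the algorithms for the full path.

\begin{table}[h]
\centering
\begin{tabular}{lc}
Algorithm & Expected time\\
\hline
\textbf{This paper} & $\Theta(n\log n)$\\
CROPS, with any single-penalty solver that reads the data & $\Omega(n^2)$\\
\citet{Rigaill}, followed by \citet{HV} & $\Omega(n^2)$\\
Segment Neighborhood, followed by \citet{HV} & $\Theta(n^3)$
\end{tabular}
\caption{Time to compute the exact path, for a fixed number of true segments and Gaussian noise.}
\label{tab:time}
\end{table}

Theorem~\ref{thm:structure} also applies to FPOP. At time $t$, FPOP keeps a position $\tau<t$ only if, for some $\mu$, it is the last changepoint of an optimal fit to $y_1,\dots,y_t$ subject to $\theta_t=\mu$. Empirically it keeps $O(\log n)$ positions when there is no true change \citep{Papillon}. We obtain a polylogarithmic version of this observation, uniformly in the penalty.

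\begin{corollary}[Functional pruning is efficient for every penalty]
Under Gaussian noise, with probability at least $1-n^{-2}$, FPOP keeps $O(K\log^{48}n)$ positions for all $t\le n$ and all $\lambda>0$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:noise} with $N=n$, all flat pieces are $Q$-regular with this probability, where $Q=O(\log n)$. The fit associated with a kept position $\tau$ is $\lambda$-stable on $[1,t]$ and constant on $(\tau,t]$. With at most $K$ exceptions, $\tau$ and $\tau+1$ lie in one flat piece $P$. Let $B$ consist of the last $\lceil Q^4e^\lambda\rceil$ points of $P\cap[1,t]$, or of all of them if there are fewer. Theorem~\ref{thm:structure}(i) gives $\tau\in B$. So $\tau\in X_\alpha(B)$ for $\alpha=\max(\lambda-1,0)$, and this set has $O(Q^{48})$ elements by part (ii).
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Log-linear time is optimal}

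\begin{theorem}[Size and cost of the path]\label{thm:lower}
Let $f$ have at most $n/10$ segments, and let the noise be Gaussian. With probability $1-e^{-\Omega(n)}$ the path has $\Omega(n)$ models. Every algorithm that computes the path by arithmetic operations and comparisons needs $\Omega(n\log n)$ expected time.
\end{theorem}
\begin{proof}
A minimizer of (\ref{eq:F}) has $(y_t-\theta_t)^2\le2\lambda$ for all $t$, since changing one entry adds at most two segments. So $t$ is a changepoint whenever $|y_{t+1}-y_t|>\sqrt{8\lambda}$.

Choose $\Omega(n)$ disjoint groups of four consecutive points, each inside a segment of $f$. Let $d_h$ be the absolute difference of the middle two data of group $h$. Call the group \emph{isolated} if its other two consecutive differences exceed $2d_h$ in absolute value. Groups are isolated independently, with a fixed positive probability. Their number $m$ is therefore $\Omega(n)$ with probability $1-e^{-\Omega(n)}$.

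For an isolated group and $\lambda$ near $d_h^2/2$, the middle pair is cut off on both sides. There $F$ is a concave function plus $\min(d_h^2/2+\lambda,\,2\lambda)$. So $d_h^2/2$ is a breakpoint, and these $m$ breakpoints are almost surely distinct.

Condition on which groups are isolated. The order of their $d_h$ is then uniform over $m!$ possibilities. Each sequence of comparison outcomes determines the outputs as rational functions of $y$. Outside a null set, an output equal to $d_h^2/2$ at $y$ is identically that polynomial. Since the breakpoints are output in order, the outcomes determine the order of the $d_h$. The entropy bound gives at least $\log_3m!$ comparisons on average.
\end{proof}

\subsection{Arbitrary signals encode $(\min,+)$-convolution}

The $(\min,+)$-convolution of integers $a_0,\dots,a_m$ and $b_0,\dots,b_m$ in $[0,W]$, $W\ge1$, is the sequence $c_s=\min_{i+j=s}(a_i+b_j)$. Truly sub-quadratic algorithms for it were found only recently \citep{AV}, and we know of none that is close to linear.

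\begin{theorem}[Reduction from convolution]\label{thm:conv}
In $O(m)$ time, $(\min,+)$-convolution reduces to computing the path of $n=6m+9$ integers of size $(mW)^{O(1)}$. With probability $1-e^{-\Omega(n)}$, the reduction remains correct after adding Gaussian noise with $\sigma=n^{-3}$.
\end{theorem}
\begin{proof}
Divide $[1,n]$ into triples indexed by $h=-m-1,\dots,m+1$. On triple $h$, let $u$ equal $(1,1,-2)$ if $h\le-2$, $(0,0,0)$ if $|h|\le1$, and $(2,-1,-1)$ if $h\ge2$. The \emph{canonical partition} $(i,j)$ has one part made of the triples $-i-1,\dots,j+1$. Its other parts are segments of $u$.

We first take data $u$ and penalty 3. The partial sums $U_t$ lie in $\{0,1,2\}$. Put $\phi(t)=0$ if $U_t=0$. Otherwise put $\phi(t)=1$ to the left of the zeros and $\phi(t)=-1$ to the right. The cost of a partition is $\|u\|^2$ plus the sum, over its parts $(x,x']$, of
\[
r=3-\frac{(U_{x'}-U_x)^2}{x'-x}+\phi(x)-\phi(x').
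\]
A part avoiding the zeros has $r=0$ if it is a segment of $u$. Otherwise its fraction is at most 1, so $r\ge1$. A part containing a zero has $r=3$ if $U_x=U_{x'}=0$, and otherwise $r\ge4-4/(x'-x)\ge2$. Either at least two parts contain zeros, or one part contains all nine. Hence $\sum r=3$ for canonical partitions, and $\sum r\ge7/2$ for all others.

Let $R=Cn^3W$ for a large integer constant $C$. For $1\le i\le m$ put $\delta_{-i-1}=a_i-a_{i-1}$ and $\delta_{i+1}=b_i-b_{i-1}$, and put $\delta_h=0$ for $|h|\le1$. For $0\le s\le2m$ and $M=s+3$, define
\[
y=(R^3+\delta_h)u+R^2h\quad\text{on triple }h,\qquad\Lambda_s=3R^6+R^4(3M^2-1)/8 .
\]
Passing from data $R^3u$ with penalty $3R^6$ to data $y$ with penalty $\Lambda_s$ changes every cost by $O(R^5n^3)<R^6/4$. So the optimum at $\Lambda_s$ is canonical.

Let $M'=i+j+3$. The canonical partition $(i,j)$ has $4m+1-2(i+j)$ parts, and only the central part has nonzero loss. That loss is $R^4(M'^3-M')/4$, plus $6(R^3+\delta_h)^2$ for each of its triples with $|h|\ge2$. The $\delta_h$ telescope, so the cost at $\Lambda_s$ is
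\[
\kappa_s+\tfrac14R^4(M'-M)^2(M'+2M)+12R^3(a_i+b_j)+e_{ij}.
\]
Here $0\le e_{ij}\le12mW^2\le R^3$, and
\[
\kappa_s=(4m+1)\Lambda_s+\tfrac14R^4(9M^2-2M^3-3)-12R^3(a_0+b_0).
\]
If $M'\ne M$, the second term of the cost exceeds $2R^4>25R^3W$. The optimum therefore has $i+j=s$, and $c_s$ is the integer nearest to $(F(\Lambda_s)-\kappa_s)/(12R^3)$. One scan of the path gives all the values $F(\Lambda_s)$.

Finally, $\|\xi\|\le2\sqrt n$ with probability $1-e^{-\Omega(n)}$. Noise then changes each cost by at most $2\|y\|\|\sigma\xi\|+\|\sigma\xi\|^2\le R^3$, which does not affect the rounding.
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

For noisy signals with up to nearly $n^{1/3}$ changes, the entire exact path can be computed in $O(n\log n)$ expected time, and under Gaussian noise this is optimal. Although the noise creates $\Omega(n)$ models, the expected cost per model is only $O(\log n)$. The rest of the cost is, up to logarithmic factors, that of a worst-case instance with $K$ weighted points. Any faster base solver therefore widens the range of $K$ with no change to the proofs. By Theorem~\ref{thm:conv}, a near-linear bound for all signals would give one for $(\min,+)$-convolution.

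The results are asymptotic. The constants and logarithmic exponents in our proofs are very large, and we have not implemented the algorithm. Theorem~\ref{thm:exact} holds for all caps, so an implementation could use small ones and stay exact, though without our time guarantee. The path includes only the model sizes that some penalty selects, so we do not compute the other losses $L_k$. Natural next questions concern heavy-tailed or dependent noise, the Poisson loss used for genomic counts, and random signals with order $n$ changes.

\end{document}
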